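# Incentivized Exploration in Two-sided Matching Markets: Stability Costs Only a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that matches $N$ agents with $N$ arms needs $N$ time-steps to try every pair, even if everybody obeys it. We prove that $O(N)$ time-steps suffice when every matching must be stable under the participants' posterior beliefs. We assume that the agents' priors are independent and satisfy the condition under which a *single* agent can be led through $N$ arms in linear time. The arms' preferences are arbitrary. After this warm start, any learning algorithm can be run with constant slowdown, still without creating a blocking pair. We also determine the warm-start time under the dual incentive-compatibility constraints of Anonymous [2024], who treated two types per side. With shared rewards it is $\Theta(D)$, instance by instance, where $D\in[N,N^2]$ is the length of the longest decreasing rook path in the matrix of prior means.

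## 1 Introduction

Consider a freelancing platform that pairs workers with clients. To find out which kinds of workers suit which kinds of clients, it has to try pairings that look unpromising at first. It cannot impose them. A worker and a client who both expect to do better together will ignore their assigned partners, as in the model of Gale and Shapley [1962]. Every experiment also displaces other people, who then need partners they are willing to keep. The platform's only advantage is that it has seen the outcomes of earlier matches and the participants have not.

Anonymous [2024] posed the problem of incentivizing exploration when both sides of a market act in their own interest. They identified the collection of "warm-start" samples as a central difficulty, gave an algorithm for two types of agents and arms, and left larger markets open. Our goal is to determine how much the incentives of two sides slow down learning in a market of any size.

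**Overview of results.** Our results assume that the agents' priors are independent across pairs and non-degenerate (Assumptions 2.1 and 3.1).

1. All $N^2$ pairs can be sampled in $O(N)$ time-steps by a policy that always announces a perfect matching with no blocking pair (Theorem 3.2). This is optimal even without incentives. The arms' preferences may be known, unknown, or opposed to those of the agents.
2. Suppose rewards are shared and, as in Anonymous [2024], both members of each recommended pair must rank each other first. Then the optimal warm-start time is $\Theta(D)$ for an explicit parameter $D$ of the prior means (Theorem 3.3).
3. The non-degeneracy assumption is necessary, apart from boundary cases. For a finite collection of priors, the worst-case stable warm start is linear, exponential or impossible (Theorem 3.4).
4. After the warm start, every learning algorithm can be simulated by a stable policy with constant slowdown (Theorem 3.5). So any learning task that takes $n$ rounds with obedient participants takes $O(N+n)$ time-steps under stability.

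The closest earlier result is the linear bound of Sellke and Slivkins [2021] for one agent. We show that the whole market can be explored within the same order of time. Appendix A discusses related work.

## 2 Preliminary

**Notation.** Let $N\ge2$ and $[N]=\{1,\dots,N\}$. An *atom* $e=(i,j)\in[N]^2$ pairs an agent of type $i$ with an arm of type $j$. Two distinct atoms are *adjacent* if they lie in the same row or column. A *matching* is a set of pairwise non-adjacent atoms, and it is *perfect* if it has size $N$. At each time-step, one new agent and one new arm of each type arrive. They stay for that time-step only.

**Reward formulation and Bayesian priors.** A state $\theta$ is drawn once from a common prior. It gives each atom $e$ a distribution on $[0,1]^2$ with mean $(u_e,v_e)$. Each match of $e$ produces an independent draw from this distribution, which the platform observes. The two coordinates are the rewards of the agent and of the arm. An unmatched participant gets $0$. We imagine that each atom's sequence of rewards is drawn in advance, and write $\omega$ for $\theta$ together with these sequences. Let $m_e=\mathbb E[u_e]$.

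**Assumption 2.1 (Independence).** *The pairs ($u_e$, agent-side reward sequence of $e$) are independent across atoms $e$.*

This assumption takes the place of the low-rank bilinear model of Anonymous [2024]. It puts no restriction on the arm side, which may be correlated across atoms and with the agent side. We say that rewards are *shared* if the two members of a match always receive the same reward, as they do in that paper.

**Incentive-compatibility.** The platform commits to a policy. At time-step $t$ it broadcasts a signal $s^{(t)}$, which includes a recommended matching $A^{(t)}$. The participants know the prior, the policy, $t$ and $s^{(t)}$, but they do not see earlier time-steps. Their posterior means are $\bar u_e=\mathbb E[u_e\mid s^{(t)}]$ and $\bar v_e=\mathbb E[v_e\mid s^{(t)}]$. As usual, these are computed assuming that earlier recommendations were followed.

**Definition 2.2 (Stability).** *A policy is* stable *if, almost surely for every $t$, the matching $A^{(t)}$ is perfect and there are no $(i,j'),(i',j)\in A^{(t)}$ with*
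$$\bar u_{ij}>\bar u_{ij'}\quad\text{and}\quad \bar v_{ij}>\bar v_{i'j}.$$

The signal is public, so the participants learn nothing by comparing recommendations.

**Definition 2.3 (Two-sided BIC).** *A policy, which may recommend partial matchings, is* two-sided Bayesian incentive-compatible (BIC) *if, almost surely for every $t$,*
$$\bar u_{ij}\ge\bar u_{i\ell}\quad\text{and}\quad\bar v_{ij}\ge\bar v_{\ell j}\qquad\text{for all }(i,j)\in A^{(t)},\ \ell\in[N].$$

This is the condition of Anonymous [2024] with margin $\epsilon=0$, except that they condition only on the recommended pair. Our version implies theirs by averaging, and our lower bound holds for both.

## 3 Incentivized exploration for N agents and N arms

We assume that a bounded number of samples can make any atom look better, or worse, than all untried atoms. Fix an interval $[a,b]$ that contains every $m_e$.

**Assumption 3.1 (Fighting chance assumption).** *There are $k\in\mathbb N$ and $\tau,\rho>0$ such that, for every atom $e$, the list $Z_e$ of its first $k$ agent-side rewards satisfies*
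$$\Pr\big[\mathbb E[u_e\mid Z_e]\ge b+\tau\big]\ge\rho,\qquad \Pr\big[\mathbb E[u_e\mid Z_e]\le a-\tau\big]\ge\rho. \tag{1}$$

For example, take Bernoulli rewards and any Beta priors with parameters in $[1,M]$. Then (1) holds with $k=\lceil M^2\rceil$ and with $\tau,\rho$ depending only on $M$, as runs of $k$ successes and of $k$ failures show.

Assumptions 2.1 and 3.1 are in force in all results except Theorem 3.4. The constants in $O(\cdot)$ depend only on $k,\tau,\rho$.

### 3.1 Initial exploration with trading cycles

**Theorem 3.2 (Stable warm start).** *There is a stable policy that almost surely matches every atom at least $k$ times within $O(N)$ time-steps. For $N\ge2/(\tau\rho)$, the number of time-steps is at most an absolute constant times*
$$\frac{kN}{\tau^2\rho}\log\frac{2}{\tau\rho}.$$

No policy can finish in fewer than $N$ time-steps, since a matching has at most $N$ atoms.

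The usual way to begin exploring is to use the event that everything tried so far has disappointed. With $N^2$ atoms this event has probability $e^{-\Theta(N^2)}$. Even if the probability of exploring then doubled at every time-step, the warm start would take order $N^2$ steps. Algorithm 1 uses only events of probability $e^{-O(N)}$.

> **Algorithm 1: Stable initial sampling (outline)**
>
> 1. For $k$ time-steps, recommend a matching that is stable for the prior means.
> 2. *Seeding.* Merge the matched pairs into larger and larger clusters along trading cycles. This gives a set of $O(N)$ atoms through which any arm can be freed for any agent. Use this set to create, for each atom $e$, an event of probability $e^{-O(N)}$ on which a perfect matching through $e$ has been sampled and looks good to every agent.
> 3. *Amplification.* Cover the atoms by $N$ systems of disjoint constant-size blocks. Sample each system on a rare event, hidden behind the events of Step 2. Then grow these $N$ rare events geometrically and in parallel until each has probability one.

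Two facts make this fast. First, data found on one rare event can be collected again on another without repeating the search that led to it. So the improbabilities of different searches do not multiply. Second, a block of large constant size usually has a perfect matching whose atoms are mostly good. Announcing such matchings hides a constant probability of uniformly random ones, even though the whole matching is public.

Under Definition 2.3 the answer depends on the arrangement of the prior means. A *decreasing rook path* is a sequence of atoms in which consecutive atoms are adjacent and $m_e$ strictly decreases. Let $D$ be the largest number of atoms on such a path.

**Theorem 3.3 (Two-sided BIC warm start).** *Suppose rewards are shared and adjacent atoms have distinct prior means. Every two-sided BIC policy needs at least $D$ time-steps to match every atom. There is one that almost surely matches every atom at least $k$ times within $O(D)$ time-steps.*

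We always have $N\le D\le N^2$. If all agents rank the arms alike a priori, and all arms rank the agents alike, as in Anonymous [2024], then $D=2N-1$. If the prior means decrease along a path that snakes through the rows, then $D=N^2$.

The next result shows that both halves of (1) are needed. Let $\mathcal C$ be a finite collection of priors on $[0,1]$, with smallest mean $a$ and largest mean $b$. Let $x$ be the largest left endpoint of their supports and $y$ the smallest right endpoint. Consider all markets that satisfy Assumption 2.1, have Bernoulli agent-side rewards, and take the prior of each $u_e$ from $\mathcal C$. Let $T_{\mathcal C}(N)$ be the worst case, over these markets, of the least time in which a stable policy almost surely matches every atom.

**Theorem 3.4 (Trichotomy).** *With constants depending on $\mathcal C$,*
$$T_{\mathcal C}(N)=\begin{cases}\Theta(N)&\text{if }x<a\text{ and }y>b,\\ e^{\Theta(N)}&\text{if }x<a\text{ and }y<b,\\ \infty&\text{if }x>a.\end{cases}$$

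### 3.2 Accelerated exploration with any algorithm

The platform always has a *default signal* available. It discloses everything it knows and recommends the outcome of agent-proposing deferred acceptance for the resulting posterior means, with ties broken by a fixed rule. This matching has no blocking pair [Gale and Shapley, 1962]. Under Definition 2.3, the default signal recommends the empty matching instead.

Let ALG be any algorithm that ignores incentives. In each of its rounds it requests a matching and observes the rewards of its atoms. It halts after a random number $\nu\le\infty$ of rounds.

**Theorem 3.5 (Simulation).** *After the warm start, a stable policy can execute one round of ALG in every $O(1)$ time-steps. The simulated run has the same joint law with $\theta$ as a run with obedient participants. The expected number of time-steps after the warm start with a non-default signal is $O(\mathbb E[\nu])$. In the setting of Theorem 3.3, the same holds with a two-sided BIC policy.*

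As an application, let $\Delta$ be the smallest gap between two true mean rewards of the same participant, and suppose $\Delta>0$ almost surely. Let $A^*$ be the agent-optimal stable matching for the true means.

**Corollary 3.6.** *For every horizon $T$ there is a stable policy with*
$$\mathbb E\big|\{t\le T:A^{(t)}\ne A^*\}\big|=O\Big(\mathbb E\min\Big\{T,\ \frac{N\log(NT)}{\Delta^2}\Big\}\Big).$$

The left side bounds every participant's Bayesian regret relative to $A^*$. The right side has the form of the gap-dependent bounds known for learning without these incentive constraints [Liu et al., 2020, Kong and Li, 2023].

## 4 Conclusion and Future Work

When one side of a market has independent, non-degenerate priors, requiring stability at every time-step slows learning by only a constant factor. Requiring matched participants to rank each other first can cost a further factor of $N$ in the warm start. Our proofs use independence on the agents' side, a known prior, and weak incentive constraints. We do not know whether the linear bound survives under low-rank or other correlated priors for the agents, or when the platform knows the prior only approximately.

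## A Related Work

**Incentivized exploration.** The model originates with Kremer et al. [2014]. From Mansour et al. [2015] we take hidden exploration and the use of one random slot per phase to simulate a given algorithm. From Sellke and Slivkins [2021] we take the idea that the probability of exploring can grow geometrically. They found the linear, exponential and impossible regimes for a single agent, and the last two lower bounds in Theorem 3.4 are their obstructions embedded in a market. Our decoy requests are in the spirit of the hallucinated data of Simchowitz and Slivkins [2021].

For combinatorial semi-bandits, Hu et al. [2022] give warm starts of exponential length. Sellke [2023] gives a bound that is at least cubic in the number of atoms, here $N^2$, and inversely proportional to the value of an auxiliary game. Both papers persuade one decision-maker who values the total reward, which does not rule out blocking pairs. Mansour et al. [2016] allow interacting agents. They consider unilateral deviations and finitely many states, and their bounds have constants that depend on the whole game.

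**Two-sided matching market.** Dai et al. [2022] and Li et al. [2024] impose incentive constraints on one side of the market, and Anonymous [2024] on both. The literature on learning stable matchings [Liu et al., 2020, Cen and Shah, 2021, Jagadeesan et al., 2021, Kong and Li, 2023] bounds regret or cumulative instability. It does not require the exploratory matchings to be stable for myopic Bayesian participants. Hssaine and Banerjee [2018] and Shaki et al. [2025] study stability under posterior beliefs in a single round, with a principal who already knows the state. Our clusters combine Gale's top trading cycles [Shapley and Scarf, 1974] with the cycle contraction of Edmonds [1967] and the standard union-by-size rule.

## B Counterexamples: limits of incentives in matching markets

**Two-sided BIC needs more than persuadable agents.** Suppose the arms have known strict preferences. Under Definition 2.3 each arm accepts only its favorite agent, so at most $N$ atoms are ever matched. Theorem 3.2 still applies to this market.

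**The lower bound in Theorem 3.3.** Let $t(e)$ be the first time-step at which $e$ is matched with positive probability, and suppose it is finite. Let $f$ be adjacent to $e$ with $m_f>m_e$. If $t(f)\ge t(e)$, then almost surely neither atom is sampled before $t(e)$. The signal at time $t(e)$ is then independent of $(u_e,u_f)$. So the participant common to $e$ and $f$ strictly prefers $f$, which contradicts BIC. Hence $t(\cdot)$ strictly increases along every decreasing rook path, and $\max_e t(e)\ge D$. $\square$

**The lower bounds in Theorem 3.4.** Let the arms' rewards be deterministic, with $v_{1j}=1$ and $v_{ij}=1/2$ for $i\ne1$. A stable policy must then give agent 1 a posterior favorite.

Suppose $x>a$. Give $(1,N)$ a prior of mean $a$, and give $(1,1)$ a prior supported on $[x,1]$. At the first time-step at which $(1,N)$ could be matched, $\bar u_{1N}=a<x\le\bar u_{11}$. So it is never matched.

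Suppose $\delta=b-y>0$. Give $(1,N)$ a prior supported on $[0,y]$, and give the rest of row 1 a prior of mean $b$. Let $z$ be the average of $u_{11},\dots,u_{1,N-1}$, and let $F$ be the event $(1,N)\in A^{(t)}$. If $\Pr[F]>0$, stability gives $\mathbb E[z\mid F]\le y$. By Jensen's inequality and Hoeffding's lemma, for $\lambda>0$,
$$\Pr[F]\,e^{\lambda\delta}\le\mathbb E\,e^{\lambda(b-z)}\le e^{\lambda^2/(8(N-1))}.$$
Taking $\lambda=4\delta(N-1)$ gives $\Pr[F]\le e^{-2\delta^2(N-1)}$. Matching $(1,N)$ almost surely therefore takes at least $e^{2\delta^2(N-1)}$ time-steps. $\square$

## C Proofs of incentivized exploration for N types of agents and arms

Let $\kappa=\tau\rho/2\le1/2$. At each time-step we prescribe signals on some disjoint events, and the platform sends the default signal everywhere else. Signals carry labels, so they are distinct unless we explicitly pool them.

Call a signal with matching $A$ *dominant* if $\bar u_e\ge\bar u_f$ for all $e\in A$ and $f\notin A$. We use two observations.

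- A perfect matching that gives every agent a posterior favorite has no blocking pair, whatever the arms believe. In particular this holds for a dominant signal with a perfect matching.
- With shared rewards, every dominant signal satisfies Definition 2.3.

### C.1 Rare events with prescribed posteriors

**Lemma C.1.** *For each atom $e$ there are functions $w_e^+,w_e^-$ of $Z_e$, with mean $1$ and values in $[\tau/2,1/\rho]$, such that*
$$\mathbb E[w_e^+u_e]=b+\tau/2,\qquad\mathbb E[w_e^-u_e]=a-\tau/2.$$

*Proof.* Let $G$ be the first event in (1), and let $g=\mathbb E[u_e\mid G]\in[b+\tau,1]$. Put
$$w_e^+=1-\lambda+\lambda\frac{\mathbf 1_G}{\Pr[G]},\qquad \lambda=\frac{b+\tau/2-m_e}{g-m_e}\in(0,1).$$
Then $\mathbb E[w_e^+]=1$ and $\mathbb E[w_e^+u_e]=(1-\lambda)m_e+\lambda g=b+\tau/2$. Also $w_e^+\le1/\rho$, and $w_e^+\ge1-\lambda=(g-b-\tau/2)/(g-m_e)\ge\tau/2$. The second event in (1) gives $w_e^-$ in the same way. $\square$

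Put $w_e^0=1$. A *branch* consists of an event $X$ that the platform can currently recognize, a deterministic set of *known* atoms, and deterministic *tilts* $\sigma_e\in\{+,-,0\}$. We require that every known atom has been matched at least $k$ times on $X$, that all other atoms have tilt $0$, and that
$$\Pr[X\mid\omega]=p\prod_e w_e^{\sigma_e}(Z_e) \tag{2}$$
for a constant $p>0$, the *mass*. By Assumption 2.1, $\Pr[X]=p$ and
$$\mathbb E[u_e\mid X]=\begin{cases}b+\tau/2&\text{if }\sigma_e=+,\\ m_e&\text{if }\sigma_e=0,\\ a-\tau/2&\text{if }\sigma_e=-.\end{cases} \tag{3}$$
The platform may hold samples of atoms that are not declared known. This does not affect (2).

The whole probability space is a branch of mass $1$. Three operations produce further branches.

- *Splitting or thinning.* Fresh coins divide a branch into disjoint branches of any prescribed masses with sum at most $p$.
- *Learning.* If a fixed matching is played on $X$ for $k$ time-steps, any of its atoms may be declared known. The event $X$ does not change.
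- *Retilting.* To change the tilt of a known atom $e$ from $\sigma$ to $\sigma'$, stay in the branch with probability $\kappa\,w_e^{\sigma'}(Z_e)/w_e^{\sigma}(Z_e)$. This is at most $1$ by Lemma C.1. By (2), the result is a branch of mass exactly $\kappa p$.

Only learning takes time. A *host* for a matching $A$ is a branch whose atoms of tilt $+$ are exactly those of $A$. We also call it a host for each atom of $A$.

**Lemma C.2 (Hiding).** *Let $X$ be a host for $A$ of mass $p$. Let $Y$ be an event disjoint from $X$ with $\Pr[Y]\le\kappa p$. A signal that recommends $A$ and is sent exactly on $X\cup Y$ is dominant.*

*Proof.* For $e\in A$ and $f\notin A$, (3) gives $\mathbb E[(u_e-u_f)\mathbf 1_{X\cup Y}]\ge p\tau/2-\kappa p\ge0$. $\square$

Thus branches of total mass at most $\kappa p$ can learn an atom in $k$ time-steps by hiding behind a host of mass $p$ for it. We say that they *import* the atom. Importing changes no mass and no tilt.

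### C.2 Warm-start proofs

**Lemma C.3 (Stable seeding).** *There is an absolute constant $c$ such that a stable policy creates, within $ckN$ time-steps, disjoint hosts $X_e$ for all atoms $e$. Each is a host for a perfect matching and has mass at least $\kappa^{cN}$.*

*Proof.* For $k$ time-steps, reveal nothing and recommend a perfect matching that is stable for the prior means. Relabel the arms so that this matching is the diagonal $I=\{(i,i):i\in[N]\}$. Split the probability space into $2N$ equal branches that know $I$, and retilt all of $I$ to $+$ in each. These *spare* branches have mass $q_0=\kappa^N/(2N)$.

**Clusters.** We first define a hierarchy of subsets of $[N]$ from the prior means alone. Each agent $i$ lists the arms $j\ne i$ in a fixed order of non-increasing $m_{ij}$. Every cluster has a *leader* among its elements. Start with the singletons as clusters.

The *exit atom* of a cluster $S\ne[N]$ with leader $i$ is $(i,j)$, where $j$ is the first arm on $i$'s list outside $S$. While several clusters remain, let each point to the cluster that contains the arm of its exit atom. Choose a directed cycle, which has length at least two, and merge its clusters. They are the *children* of the new cluster, which inherits the leader of a largest child.

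Let $K(S)$ be the set of exit atoms of all clusters strictly contained in $S$. The hierarchy below $S$ has fewer than $2|S|$ nodes, so $|K(S)|\le2|S|$. View each atom $(i,j)$ as an arc $i\to j$. Then $K(S)$ is strongly connected on $S$, by induction, because the children's exit atoms join them in a cycle.

It follows that for any $i,j\in S$,

$(\ast)$ the agents $S\setminus\{i\}$ can be matched to the arms $S\setminus\{j\}$ using only atoms of $I\cup K(S)$.

Indeed, take a simple path from $j$ to $i$ in $K(S)$. Match each agent on it other than $i$ to the next arm on the path, and match the agents off the path diagonally. Adding $(i,j)$ and the diagonal outside $S$ gives a perfect matching, which we call $A_S(i,j)$.

**Induction over scales.** Let $\mathcal P_r$ be the partition of $[N]$ into maximal clusters of size at most $2^r$. Define $q_{r+1}=q_r\kappa^{23\cdot2^{r+1}}$. We maintain disjoint hosts for perfect matchings, each of mass at least $q_r$, with one host for each atom of $\bigcup_{P\in\mathcal P_r}K(P)$. For $r=0$ there is nothing to provide.

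To pass from $r$ to $r+1$, we handle all $S\in\mathcal P_{r+1}\setminus\mathcal P_r$ simultaneously, each on its own spare branch. Fix such an $S$, so that $2^r<|S|\le2^{r+1}$. Thin its spare branch $Y$ to mass $\kappa q_r$. Let $Y$ import, one at a time, the atoms of $K(P)$ for all $P\in\mathcal P_r$ with $P\subset S$. Different sets $S$ use different hosts, so Lemma C.2 applies.

On $Y$ we now carry out, in their original order, the merges that build $S$ from these sets $P$. Call the clusters present at a given moment *current*. Between moves we maintain three properties.

1. Every known off-diagonal atom has both ends in one current cluster, and $K(Q)$ is known for every current cluster $Q$.
2. If $i$ leads a current cluster, then $(i,i)$ has tilt $+$ and the other known atoms of row $i$ have tilt $-$.
3. In every other row, all known atoms have tilt $+$.

Property 1 holds after the imports, and retilting the imported atoms gives properties 2 and 3.

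A *move* activates some current leaders. First retilt their diagonal atoms to $-$. Then, for $k$ time-steps, send on $Y$ a signal recommending a perfect matching of the following form:

- each active leader gets the first arm on its list whose atom is not yet known;
- every other agent gets an atom of tilt $+$.

By (3), every agent gets a posterior favorite, so the matching is stable. Afterwards declare the new atoms known and restore properties 2 and 3. We use two kinds of move.

*Inner move.* Suppose $i$ leads a current cluster $Q$ and its first unknown arm $j$ lies in $Q$. Activate $i$ and play $A_Q(i,j)$. The other agents of $Q$ are not leaders and receive known atoms. All agents outside $Q$ receive diagonal atoms. So the matching has the required form.

*Merge move.* Let $Q_1,\dots,Q_h$ be the children of the next cluster, in cyclic order, with leaders $i_1,\dots,i_h$. Make inner moves until the first unknown arm of each $i_s$ lies outside $Q_s$. By property 1, this is the arm $j_{s+1}\in Q_{s+1}$ of the exit atom of $Q_s$, with indices modulo $h$. Activate all $h$ leaders and match them along their exit atoms. Inside each $Q_s$, apply $(\ast)$ to $i_s$ and $j_s$, and use the diagonal elsewhere. This matching also has the required form. The merged cluster becomes current, and property 1 is preserved.

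**Cost of one scale.** Clusters inside $S$ of size greater than $2^r$ contain more than half of $S$. So they are nested, and each one other than $S$ is the largest child of its parent. Hence they all have the same leader. That agent makes at most $|S|$ inner moves. Any other agent makes inner moves only as the leader of some $P\in\mathcal P_r$, and it makes at most $|P|$ of them. So there are at most $2|S|$ inner moves.

Counting $K(S)$ as well, at most $4|S|$ off-diagonal atoms become known on $Y$. Each import and each activation adds one of them. The imports and moves therefore take at most $4k|S|$ time-steps.

An off-diagonal atom is retilted at most twice: once after it becomes known, and once if its agent stops being a leader. Each activation causes two diagonal retilts. In total there are at most $16|S|$ retilts.

Now split $Y$ into $2|S|$ equal parts. For each $(i,j)\in K(S)$, retilt one part into a host for $A_S(i,j)$. This changes at most $5|S|$ tilts, since only known atoms inside $S\times S$ are affected. Using $2|S|\le\kappa^{-|S|}$, each new host has mass at least
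$$\frac{\kappa q_r\,\kappa^{21|S|}}{2|S|}\ge q_r\kappa^{23|S|}\ge q_{r+1}.$$
Clusters in $\mathcal P_r\cap\mathcal P_{r+1}$ keep their old hosts. This completes the induction step.

We stop at $r=\lceil\log_2N\rceil$. Summing the geometric series, after at most $16kN$ time-steps every atom of $K([N])$ has a host of mass at least $q=q_0\kappa^{92N}$. We have used at most $N-1$ spare branches, since each belongs to a different non-singleton cluster.

**Completing the rows.** For each agent $i$, thin a new spare branch $Y_i$ to mass $\kappa q/N$. These $N$ branches import $K([N])$ together, in at most $2kN$ time-steps.

On $Y_i$, treat $[N]$ as the only current cluster and $i$ as its leader. Inner moves remain valid because $(\ast)$ holds for every $i$. Establish properties 2 and 3, and make inner moves until all of row $i$ is known. This takes at most $kN$ time-steps and $5N$ retilts, simultaneously for all $i$.

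Finally, split $Y_i$ into $N$ equal parts. Turn part $j$ into a host for $A_{[N]}(i,j)$ with at most $4N$ further retilts. Its mass is at least $\kappa^{9N+1}q/N^2\ge\kappa^{cN}$ for an absolute constant $c$. $\square$

**Lemma C.4 (Two-sided BIC seeding).** *In the setting of Theorem 3.3, a two-sided BIC policy creates, within $3kD$ time-steps, disjoint hosts for all the matchings $\{e\}$. Each has mass at least $(\kappa^4/2)^D/N^2$.*

*Proof.* Let the *depth* $D(e)$ be the largest number of atoms on a decreasing rook path that ends at $e$. For adjacent atoms, $m_f>m_e$ if and only if $D(f)<D(e)$. In particular, each row and each column has at most one atom of any given depth.

Let $\beta=\kappa^2/2$. Create disjoint branches $X_e$ of mass $\beta^{D(e)}/N^2$, with all tilts $0$. At the start of stage $n=1,\dots,D$, every $X_e$ with $D(e)\ge n$ will have mass $\beta^{D(e)}\kappa^{2(n-1)}/N^2$. It will have tilt $-$ on the atoms of depth less than $n$ that are adjacent to $e$, and tilt $0$ elsewhere.

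In stage $n$, first recommend $\{f\}$ on $X_f$ for $k$ time-steps, for every $f$ of depth $n$. Each atom adjacent to $f$ either has tilt $-$, or has tilt $0$ and a smaller prior mean than $f$. By (3), the recommendation is two-sided BIC. Retilt $f$ to $+$. Then $X_f$ is a host for $\{f\}$ of mass $p=\beta^n\kappa^{2n-1}/N^2$.

The branches $X_e$ with $e$ in the row of $f$ and $D(e)>n$ have total mass at most
$$\frac{\kappa^{2(n-1)}}{N^2}\sum_{n'>n}\beta^{n'}\le\frac{2\beta^{n+1}\kappa^{2(n-1)}}{N^2}=\kappa p.$$
So they can all import $f$ in $k$ time-steps. Different atoms $f$ of depth $n$ serve disjoint sets of branches, so this happens for all of them at once. Repeat it for columns.

Each $X_e$ with $D(e)>n$ has now imported at most two atoms in this stage. Retilt these to $-$, and thin the branch if necessary so that its mass drops by exactly the factor $\kappa^2$. This restores the invariant. The stage takes $3k$ time-steps, and $p\ge(\kappa^4/2)^D/N^2$. $\square$

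**Blocks.** Let $d=\lceil1/\kappa\rceil$. If $N\ge d$, fix a partition of the agents into groups with sizes in $[d,2d)$, and put $\gamma=\tau/2$. If $N<d$, use a single group and put $\gamma=\kappa^d$.

For a perfect matching $L$, a *block* consists of all atoms between one group and the arms that $L$ assigns to that group. Let $H(L)\supseteq L$ be the union of the blocks, so that $|H(L)|\le2dN$. Let $\mathcal M(L)$ be the set of perfect matchings contained in $H(L)$.

A *sweep* of $L$ is a random sequence of $2d$ matchings, each uniform on $\mathcal M(L)$, whose union is $H(L)$. To obtain one, choose an independent uniform perfect matching in each block and shift its arms cyclically by $0,1,\dots,2d-1$ places.

**Lemma C.5 (Hiding a sweep).** *There is a randomized rule $\mathrm{Pick}(L)$ that reads only $(Z_e)_{e\in H(L)}$ and returns a member of $\mathcal M(L)$ or nothing, such that*
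$$\mathbb E\big[(u_e-u_f)\mathbf 1\{\mathrm{Pick}(L)=A\}\big]\ge\frac{\gamma}{|\mathcal M(L)|}\qquad\text{for all }A\in\mathcal M(L),\ e\in A,\ f\notin A. \tag{4}$$
*Consequently, let $X$ be an event independent of $\omega$ on which $H(L)$ is known, and let $Y$ be a disjoint event with $\Pr[Y]\le\gamma\Pr[X]$. Suppose the platform recommends $\mathrm{Pick}(L)$ on $X$, and a given term of an independently drawn sweep on $Y$, under a common label. Then all these signals are dominant.*

When Pick returns nothing, the platform sends the default signal.

*Proof.* Suppose $N<d$. Choose $A$ uniformly and return it with probability $\prod_{e\in A}\kappa w_e^+(Z_e)$. By (3), the left side of (4) is at least $\kappa^N(\tau/2)/|\mathcal M(L)|\ge\kappa^d/|\mathcal M(L)|$.

Suppose $N\ge d$. By thinning the first event in (1), mark each atom of $H(L)$ as *good* with probability exactly $\rho$. The marks are independent. Given all marks, the mean of $u_e$ depends only on the mark of $e$. It is at least $b+\tau$ if $e$ is good, and therefore at most $m_e$ otherwise. In each block, independently, choose uniformly among the perfect matchings with the most good atoms. Return the union of these choices.

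Consider a block with $n$ agents. The joint law of its marks and its chosen matching is invariant under permutations of rows and of columns. So the chosen matching is uniform. Given this matching, each of its atoms is good with the same probability $\alpha$, and each other atom of the block is good with the same probability $\alpha'$. Neither number depends on the matching, and
$$\alpha/n+(1-1/n)\alpha'=\rho.$$
The chosen matching has at least as many good atoms as any fixed one. Hence $\alpha\ge\rho\ge\alpha'$.

For a better bound on $\alpha$, let the agents choose arms in turn, each taking a good atom when one remains. An agent with $s$ arms left fails to find one with probability $(1-\rho)^s$. Therefore
$$n\alpha\ge n-\sum_{s\ge1}(1-\rho)^s\ge n-1/\rho,\qquad\text{so}\qquad1-\alpha\le\frac1{\rho d}\le\frac\tau2.$$

Now condition on $\mathrm{Pick}(L)=A$, and recall that the blocks are independent. An atom $e\in A$ has mean at least $\alpha(b+\tau)\ge b+\tau/2$, since $b+\tau\le1$. An atom $f\in H(L)\setminus A$ has mean at most $m_f\le b$, since $\alpha'\le\rho$. Atoms outside $H(L)$ keep their prior means. This proves (4).

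For the last claim, consider the signal that recommends $A$. The event $X$ contributes at least $\gamma\Pr[X]/|\mathcal M(L)|$ to the expectation of $u_e-u_f$ on this signal. The event $Y$ contributes at least $-\Pr[Y]/|\mathcal M(L)|$. The sum is nonnegative. $\square$

**Lemma C.6 (Amplification).** *Suppose all atoms have disjoint hosts of mass at least $q$. Then every atom can be made known with probability one, in a number of time-steps at most an absolute constant times*
$$\frac{dk}{\gamma}\Big(N+\log\frac{2N}{\kappa q}\Big).$$
*Every non-default signal used is dominant, and recommends either a perfect matching or the matching of one of the hosts.*

*Proof.* Let $L_0,\dots,L_{N-1}$ be perfect matchings that partition the atoms. Draw a fresh uniform point $U$ on the circle $\mathbb R/\mathbb Z$, and define
$$B_r(p)=\{U\in[r/N,\ r/N+p)\}.$$
These events are independent of $\omega$.

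Let $p_0=\kappa q/(2N)$. The events $B_r(p_0)$ are disjoint and have total probability $\kappa q/2$. Remove them from the hosts. This is a thinning, and it leaves each host with mass at least $q/2$. For all $r$ in parallel, let $B_r(p_0)$ import the atoms of $H(L_r)$ one at a time. Lemma C.2 applies even if all $N$ events use the same host at once. This takes at most $2dkN$ time-steps.

Put $p_{n+1}=\min\{1,(1+\gamma)p_n\}$, and suppose $H(L_r)$ is known on $B_r(p_n)$ for every $r$. To *serve* $r$, spend $2dk$ time-steps as follows, under the label $r$. On $B_r(p_n)$, recommend $\mathrm{Pick}(L_r)$. On $B_r(p_{n+1})\setminus B_r(p_n)$, run a sweep of $L_r$, playing each term $k$ times. These signals are dominant by Lemma C.5. Afterwards $H(L_r)$ is known on $B_r(p_{n+1})$.

Indices whose arcs are disjoint can be served simultaneously. Each arc of length $p_{n+1}$ meets at most $2Np_{n+1}$ others. By greedy coloring, all indices can be served within $2dk(1+2Np_{n+1})$ time-steps.

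We reach $p_n=1$ after at most $1+(2/\gamma)\log(1/p_0)$ stages. Over these stages, $\sum_np_n\le2+1/\gamma$. Summing the lengths of the stages gives the bound. At the end every $H(L_r)$ is known with probability one, and these sets cover all atoms. $\square$

**Proof of Theorem 3.2.** Apply Lemma C.3 and then Lemma C.6 with $q=\kappa^{cN}$. All the hosts have perfect matchings, so the policy is stable. Its length is at most an absolute constant times $dkN\log(1/\kappa)/\gamma=O(N)$. For $N\ge2/(\tau\rho)$ we have $N\ge d$ and $\gamma=\tau/2$, which gives the explicit bound. $\square$

**Proof of Theorem 3.3.** Appendix B gives the lower bound. For the upper bound, apply Lemmas C.4 and C.6. Sorting any row shows that $D\ge N$. Hence $\log(1/q)=O(D)$, and the total time is $O(D)$. $\square$

**Proof of Theorem 3.4.** The linear lower bound is immediate, and Appendix B gives the other two.

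The posterior mean $\mathbb E[u_e\mid Z_e]$ has mean squared error at most $1/(4k)$, because the sample mean does. Since $\mathcal C$ is finite, for suitable $k,\tau,\rho$ the condition $y>b$ gives the first half of (1), and $x<a$ gives the second half. So the linear upper bound follows from Theorem 3.2.

It remains to prove the bound $e^{O(N)}$ from $x<a$ alone. Branches with tilts $-$ and $0$ are still available.

We first create one branch that knows every atom. Start from the whole space, and keep all known atoms at tilt $-$. Run deferred acceptance for the posterior means of the branch, allowing only unknown atoms and ranking "unmatched" last. The result is a maximal matching among the unknown atoms. Complete it to a perfect matching, necessarily with known atoms.

No unknown atom blocks this matching, by the stability of deferred acceptance. No known atom blocks it, because known atoms give agents the lowest posterior mean in (3). Play the matching $k$ times, retilt the new atoms to $-$, and repeat. An atom can stay unknown through a repetition only if one of its $2N-2$ adjacent atoms becomes known. So $2N-1$ repetitions suffice. Retilt everything to $0$. We obtain a branch $X$ that is independent of $\omega$, knows every atom, and has mass $p=\kappa^{2N^2}$.

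To enlarge $X$, use fresh coins to choose an event $Y$ outside $X$ with probability $\min\{1-p,\ \kappa^{2N-1}p\}$. It is also independent of $\omega$. For each atom $e$ in turn, form a temporary branch $X'\subset X$ by retilting the $2N-2$ atoms adjacent to $e$ to $-$.

By the calculation in Lemma C.2, given $X'\cup Y$ each of these $2N-2$ atoms has agent-side mean at most that of any atom outside this set. So $e$, together with a posterior-stable matching of the other participants, has no blocking pair. Play this matching $k$ times on $X'\cup Y$.

After $kN^2$ time-steps, $X\cup Y$ knows every atom and can replace $X$. Each such stage multiplies the mass by $1+\kappa^{2N-1}$, until it reaches $1$. The total time is $e^{O(N)}$. $\square$

### C.3 Accelerated exploration proofs

**Proof of Theorem 3.5.** After the warm start every atom is known. Let $J=1+\lceil1/\gamma\rceil$. Divide time into phases, each consisting of $J$ slots of $2d$ time-steps.

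Let $\Lambda_n$ be the $n$-th request of ALG, completed to a perfect matching by a fixed rule, and put $\Lambda_n=\bot$ if $\nu<n$. Let $\pi_n$ be its unconditional law, which is determined by ALG and the prior. In phase $n$, choose one slot uniformly at random to be *real*.

- In the real slot, run a sweep of $\Lambda_n$ under the label $\Lambda_n$. For each requested atom, give ALG the rewards from the first match of that atom in the sweep.
- In every other slot, draw a decoy $L\sim\pi_n$ with fresh coins, and recommend $\mathrm{Pick}(L)$ under the label $L$.

If the request or the decoy is $\bot$, send the default signal instead. Given $\theta$, the rewards passed to ALG are fresh independent draws. So its run has the correct law.

Fix a time-step of phase $n$ and a label $L$. Let $X$ be the event that the current slot has decoy $L$. It is independent of $\omega$ and has probability $(1-1/J)\pi_n(L)$. Let $Y$ be the event that the slot is real and $\Lambda_n=L$. It has probability $\pi_n(L)/J\le\gamma\Pr[X]$.

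By Lemma C.5, all signals with label $L$ are dominant, and their matchings are perfect. Hence the policy is stable. With shared rewards and the empty default matching, it is two-sided BIC.

Each time-step of phase $n$ has a non-default signal with probability at most $\Pr[\nu\ge n]$. The expected number of such time-steps is therefore at most $2dJ\,\mathbb E[\nu]$. $\square$

**Proof of Corollary 3.6.** Let ALG cycle through $N$ perfect matchings that partition the atoms. Put $c_n=\sqrt{\log(4N^2T^3)/(2n)}$. After $n$ cycles, ALG halts if every participant's empirical means are pairwise more than $3c_n$ apart. It halts in any case after $T$ rounds.

Let $\mathcal E$ be the event that, after every completed cycle $n$, all $2N^2$ empirical means are within $c_n$ of the true means. Hoeffding's inequality and a union bound give $\Pr[\mathcal E^c]\le T^{-2}$. On $\mathcal E$, ALG halts by the first cycle with $5c_n<\Delta$. Thus
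$$\mathbb E[\nu]=O\big(\mathbb E\min\{T,\ N\log(NT)/\Delta^2\}\big).$$

Run the policy of Theorem 3.2 and then that of Theorem 3.5. The warm start occupies $O(\min\{T,N\})$ of the first $T$ time-steps, which is within the claimed bound. The phases $n\le\nu$ and the non-default signals account for $O(\mathbb E[\nu])$ more time-steps in expectation.

At any other time-step $t\le T$, ALG has halted by its separation rule and the platform discloses its data. On $\mathcal E$, the empirical rankings are the true rankings, and every true gap exceeds $1/T$.

Let $\varepsilon=\Pr[\mathcal E^c\mid s^{(t)}]$. Each posterior gap, taken in the empirical order, is at least $(1-\varepsilon)/T-\varepsilon$. This is positive when $\varepsilon<1/(2T)$. So the default matching equals $A^*$ whenever $\mathcal E$ holds and $\varepsilon<1/(2T)$. By Markov's inequality, this fails with probability at most $T^{-2}+2/T$. Summing over $t\le T$ adds at most $3$ to the expected count. $\square$
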